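# Instance-Optimal Summation of Derived Columns without a Range Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\Omega$ be a set of linear functionals on $\mathbb R^d$. Let $r^*(\Omega)$ be the infimal $r$ for which an $(\varepsilon,\delta)$-differentially private mechanism can estimate the sum of $n$ arbitrary real vectors $x_i$ so that every $u\in\Omega$ incurs error at most $r\max_i|u(x_i)|$. For $n\ge12$, $0<\varepsilon\le1$ and $0<\delta\le n^{-2}$, we prove the dichotomy

$$r^*(\Omega)=\Theta_\Omega\left(\min\left\{n,\frac{\log(1/\delta)}{\varepsilon}\right\}\right)\qquad\text{or}\qquad r^*(\Omega)=n.$$

In the second case nothing improves on always answering zero. The first case holds exactly when a cutting-plane game played with the slabs of $\Omega$ has bounded length. In the plane, this means that the slopes of $\Omega$ are lacunary of some finite order $k$, and the rate is then $\varepsilon^{-1}\log^*k$ up to a factor $O(\log^2(1/\delta))$. The infinite family of all floating-point coefficient vectors, with $b$-bit mantissas and unrestricted exponents, has rate at most $\operatorname{poly}(d,\log(1/\delta))\,\varepsilon^{-1}\log^*b$. The factor $\log^*b$ is necessary for $d\ge2$. All upper bounds hold on every execution.

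## 1 Introduction

A private sum is most useful when its error is proportional to the contributions actually present. For integers in $\{0,\dots,U\}$, the paper [IOR26] determines the best ratio of error to largest entry. At constant confidence, with $n$ large enough and $\delta\le n^{-2}$, this ratio is $\Theta(\varepsilon^{-1}\min\{\log\log(4U),\log(1/\delta)\})$. The second term does not involve $U$, which suggests that approximate privacy makes the range bound unnecessary. For a single column this is true (Lemma 4.2).

Tables have several columns, however, and analysts combine them. Suppose each record holds a quantity $a$ and a payment $y$, and consider the margin $y-\gamma a$ at unit cost $\gamma$. Margins may be far smaller than payments, so accurate column sums need not give an accurate total margin. One would like a single estimate of the sum vector from which each derived column inherits an error proportional to *its own* largest entry. We determine which families of derived columns allow this when nothing is assumed about the range or precision of the data.

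A *workload* is a spanning set $\Omega\subseteq\mathbb R^d$, whose members act by $u(x)=\langle u,x\rangle$. After a linear change of coordinates, we assume that $\Omega$ contains the standard basis $e_1,\dots,e_d$. Databases $D=(x_1,\dots,x_n)\in(\mathbb R^d)^n$ are adjacent if one record is replaced. Write

$$S(D)=\sum_i x_i,\qquad m_u(D)=\max_i|u(x_i)|.$$

An estimate $\widehat S\in\mathbb R^d$ is *$r$-accurate* if

$$|u(\widehat S-S(D))|\le r\,m_u(D)\qquad\text{for all }u\in\Omega.$$

Let $r^*(\Omega)$ be the infimum of the $r$ for which some $(\varepsilon,\delta)$-private mechanism is $r$-accurate with probability at least $2/3$ on every database. The constant output $0$ shows that $r^*(\Omega)\le n$.

### 1.1 Our results

The three theorems assume

$$n\ge12,\qquad 0<\varepsilon\le1,\qquad 0<\delta\le n^{-2}.\tag{1}$$

A *slab* is a set $\{x:|u(x)|\le t\}$ with $u\in\Omega$ and $t\ge0$. Fix $\kappa>1$ and consider the following game on the hyperplane $H_j=\{x:e_j(x)=1\}$. In each round a guesser names a point $v\in H_j$. An adversary must reply with a slab $\Sigma$ such that $v\notin\kappa\Sigma$, while keeping a point of $H_j$ common to all of its replies. Let $k_\kappa(\Omega)$ be the supremum of the numbers of replies that the adversary can guarantee, over all $j$.

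**Theorem 1.1 (Dichotomy).** *If $k_\kappa(\Omega)<\infty$ for some $\kappa>1$, then*

$$\min\left\{n,\frac{\log(1/\delta)}{4\varepsilon}\right\}\le r^*(\Omega)\le\min\left\{n,\frac{C_\Omega\log(1/\delta)}{\varepsilon}\right\},$$

*where $C_\Omega$ depends only on $d$, $\kappa$ and $k_\kappa(\Omega)$. Otherwise $r^*(\Omega)=n$.*

In the plane the criterion is explicit. The *shells* around $o\in\mathbb R$ are the intervals $o+(2^{i-1},2^i]$ and $o-(2^{i-1},2^i]$ for $i\in\mathbb Z$. A set of reals has *lacunary order* $0$ if it has at most one point. It has order at most $k+1$ if, for some center $o$, its intersection with every shell around $o$ has order at most $k$. Write $\operatorname{lac}(\Gamma)$ for the least order of $\Gamma$, or $\infty$ if there is none.

**Theorem 1.2 (The planar rate).** *Let $0\in\Gamma\subseteq\mathbb R$ and $\Omega_\Gamma=\{e_1\}\cup\{e_2-\gamma e_1:\gamma\in\Gamma\}$. If $\operatorname{lac}(\Gamma)=\infty$, then $r^*(\Omega_\Gamma)=n$. Otherwise, with $\ell=\log^*\operatorname{lac}(\Gamma)$ and universal $c,C>0$,*

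$$c\min\left\{n,\frac{\ell+\log(1/\delta)}{\varepsilon}\right\}\le r^*(\Omega_\Gamma)\le\frac{C\ell\log^2(1/\delta)}{\varepsilon}.$$

For example, the margins $y-\gamma a$ can be served simultaneously for all $\gamma$ with at most 100 nonzero binary digits. They cannot be served for all integers $\gamma$.

**Theorem 1.3 (Floating-point workloads).** *Let $A\subset\mathbb R$ be finite with $0,1\in A$. Let $\Omega_A$ consist of all vectors with entries in $\{a2^i:a\in A,\ i\in\mathbb Z\}$. Then*

$$r^*(\Omega_A)\le\frac{Cd^8\log^*(d|A|)\log^3(1/\delta)}{\varepsilon}.$$

*If $d\ge2$ and $A=\{-N,\dots,N\}$, then $r^*(\Omega_A)\ge c\min\{n,\varepsilon^{-1}\log^*N\}$.*

Taking $N=2^b$ gives the floating-point statement in the abstract. Taking $A$ to be the set of entries of a finite workload shows that any $N$ functionals cost only $\operatorname{poly}(d,\log(1/\delta))\,\varepsilon^{-1}\log^*N$.

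Each upper bound is attained on every execution, by a mechanism whose error bound does not otherwise depend on $n$. We make no claim about running time. Our general constant $C_\Omega$ grows very quickly with $k_\kappa(\Omega)$, and we do not determine its optimal growth for $d\ge3$.

### 1.2 Relation to prior work

Instance-adaptive vector sums in [HLY21, DSY23] measure error in a fixed norm, so they do not benefit from cancellation between columns. The closest directional guarantee is due to Afzali, Ashtiani and Smith [AAS26]. Applied to $S$, their evaluator serves all functionals with $r=\widetilde O(d^{2.5}8^{\log^*|Y|}\varepsilon^{-1}\log(1/\delta))$, provided the sums lie in a public finite set $Y$. Private center-point algorithms [BMNS19, NTY25] also require a finite domain. These bounds diverge for real data, while answering functionals one at a time fails for infinite workloads. Our theorems allow both to be infinite.

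Interior points and small clusters cannot be found privately over infinite domains [BNSV15, NSV16]. Our lower bound extends the reduction of [BNSV15] to arbitrary slab systems. Theorem 1.1 resembles the equivalence of private and online learnability [ABL+22], but the criterion differs: even the slabs of one functional have infinite Littlestone dimension. Stemmer and Tsfadia [ST26] show that privately finding an element of a nested family of sets can cost superlinearly in the family's height. Thus $\log^*$ rates cannot be expected from bounded height alone.

Our lacunary order is a dyadic variant of the notion of Sjögren and Sjölin [SS81]. Finite-order lacunarity also governs planar directional maximal operators and Kakeya-type sets; see [Bat09] and the corrected treatment in [KLP26]. We use none of those theorems.

Several subroutines adapt known ideas, which are credited where they appear. The main new steps are the reduction by elimination (Lemma 4.4), the coloring of bodies (Lemmas 4.5 and 4.6), and the use of lacunary order in place of domain size (Lemmas 4.7–4.9).

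### 1.3 Proof ideas

We perform Gaussian elimination with privately chosen pivots. Each pivot is a direction obtained from a few extreme records, and the magnitudes of those records are not needed. Choosing a pivot amounts to finding a point close to one member of a nested sequence of convex bodies. When the game is bounded, all such bodies can be colored with finitely many colors so that nested bodies of one color share a designated point. A long sequence then determines some point stably.

When the game is unbounded, Helly's theorem converts the adversary's strategy into a deep tree. Any nontrivial summation mechanism solves the interior-point problem on the levels of that tree.

**Organization.** Section 2 collects privacy and convexity tools. Section 3 outlines the argument, and Section 4 contains the proofs.

## 2 Preliminaries

**Conventions.** Logarithms are natural unless a base is shown, and $\log^*$ is taken to be at least $1$. Subroutines act on multisets of public size. Each has its own parameters $0<\varepsilon\le1$ and $0<\delta\le1/2$, for which we write $\Lambda=\log(2d/(\varepsilon\delta))$. Ties between records are broken lexicographically.

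**Privacy tools.** A mechanism $M$ is $(\varepsilon,\delta)$-private if $\Pr[M(D)\in E]\le e^\varepsilon\Pr[M(D')\in E]+\delta$ for all adjacent $D,D'$ and all events $E$. We use the following facts.

- **(P1)** Parameters add under adaptive composition. If the earlier stages have finitely supported laws, a later stage need satisfy its privacy inequality only for transcripts possible under both databases. Across $g$ replacements the parameters become $(g\varepsilon,\ \delta\sum_{i=0}^{g-1}e^{i\varepsilon})$.
- **(P2)** Altering each output law by at most $\tau$ in total variation increases $\delta$ by at most $(1+e^\varepsilon)\tau\le4\tau$.
- **(P3)** Under a fixed total order, one replacement changes the multiset occupying any fixed interval of ranks by at most one replacement [IOR26, Lemma 2.1].
- **(P4)** Truncated Laplace noise of magnitude at most $\varepsilon^{-1}\log(1+(e^\varepsilon-1)/(2\delta))$ makes a sensitivity-one query $(\varepsilon,\delta)$-private [GDGK20].
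- **(P5)** On an ordered domain of size $N$, with $\ell=\log^*N$, an $(\varepsilon,\delta)$-private algorithm using $O(\varepsilon^{-1}\ell\log^2(\ell/(\beta\delta)))$ inputs returns a point between their minimum and maximum with probability $1-\beta$ ([CLN+23], as stated in [NTY25, Theorem 8]). Such a point is called *interior*. Replacing incorrect outputs by the minimum and applying (P2) gives an always-correct algorithm with $O(\varepsilon^{-1}\ell\log^2(\ell/\delta))$ inputs.

**Convexity and sampling.** Consider a family of closed convex subsets of a $q$-dimensional affine space in which some finite subfamily has bounded intersection. By Helly's theorem, the family has a common point if every $q+1$ members do.

Slabs have VC dimension $O(d)$. Hence, with probability $1-\beta$, a random submultiset of size $O(\alpha^{-2}(d\log(2d/\alpha)+\log(1/\beta)))$ preserves the fraction of points in every slab to within $\alpha$; see [NTY25, Theorem 5].

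**Bodies and rank.** A *body* is an intersection of slabs, with $\mathbb R^d$ included. Bodies are closed, convex and symmetric. Their intersections and dilates are again bodies.

Fix $H=H_j$ and $\kappa>1$. Say that $\operatorname{rk}K\ge0$ if $K$ meets $H$. Say that $\operatorname{rk}K\ge h+1$ if for every $v\in H$ there is a body $K'\subseteq K$ with $\operatorname{rk}K'\ge h$ and $v\notin\kappa K'$. Bodies missing $H$ have rank $-1$.

Rank is monotone under inclusion. In the definition, $K'$ can therefore be enlarged to the intersection of $K$ with a single slab. Thus $k_\kappa(\Omega)$ is the maximum over $j$ of $\operatorname{rk}\mathbb R^d$.

For a multiset $Z\subset H$ and real $s>0$, let $K_s(Z)$ be the intersection of all slabs that miss fewer than $s$ points of $Z$. It shrinks as $s$ grows.

**Lemma 2.1 (Depth bodies).** *The body $K_s(Z)$ is compact, and its points satisfy $|u(v)|\le m_u(Z)$ for all $u\in\Omega$. It meets $H$ if $s\le|Z|/d$. For adjacent $Z,Z'$, we have $K_{s+1}(Z)\subseteq K_s(Z')$.*

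*Proof.* The slab $\{|u|\le m_u(Z)\}$ misses no point, which gives the first sentence. If $s\le|Z|/d$, any $d$ defining slabs share a point of $Z$, so Helly's theorem applies in $H$. Finally, a slab missing fewer than $s$ points of $Z'$ misses fewer than $s+1$ points of $Z$. ∎

**Lemma 2.2 (Properties of lacunary order).** *Lacunary order is monotone under inclusion, and $1+\operatorname{lac}$ is subadditive under unions. Moreover, $\operatorname{lac}(\overline\Gamma)\le2\operatorname{lac}(\Gamma)$ and $\operatorname{lac}(\{0,\dots,N\})=\Omega(\log N)$.*

*Proof.* Monotonicity follows by induction. We show $\operatorname{lac}(\Gamma\cup\Gamma')\le\operatorname{lac}(\Gamma)+\operatorname{lac}(\Gamma')+1$ by induction on $\operatorname{lac}(\Gamma)$. If $\Gamma$ is one point, use that point as the center. Otherwise use the center of $\Gamma$.

The part of $\overline\Gamma$ in a shell $J$ lies in $\overline{\Gamma\cap J}$ together with the outer endpoint of $J$. This gives the closure bound by induction.

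For any center, one side contains at least half of the remaining integers of a run. The two outermost occupied shells on that side contain at least half of those. So some shell retains a run of at least $N/8$ integers, and iterating gives the last claim. ∎

## 3 Overview

**The reduction to pivots.** A *$(T,\mu)$-pivot selector* on $H_j$ is a private mechanism with finitely supported output laws that takes a multiset $Z$ of $T$ points of $H_j$. On every execution it returns $v\in H_j$ with

$$|u(v)|\le\mu\,m_u(Z)\qquad\text{for all }u\in\Omega.\tag{2}$$

Without privacy, any input point would do. Given selectors, elimination discards $dT$ records and produces a basis in which cancellation costs each $u\in\Omega$ at most a factor $(1+\mu)^d$. A separate mechanism handles bounded cancellation at logarithmic cost. The resulting ratio is $dT+O(d^3\varepsilon^{-1}\Lambda\log(1+\mu))$.

**Pivots from finite rank.** The bodies $K_s(Z)$ form a chain that a replacement shifts by at most one position. However, adjacent inputs may have no body in common. To obtain something common, we intersect all subbodies of full rank and dilate the result. This *core* is either almost minimal for its rank or has smaller rank. In the first case it is determined up to a bounded factor, and in the second we recurse. Recording the recursion gives a finite coloring.

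**Pivots for explicit workloads.** A set of lacunary order $k$ carries a hierarchy of $k+1$ partitions. One interior-point call chooses a level, after which a few candidates suffice. For floating-point workloads, we show that the coordinates of all vertices of the hyperplane arrangement form sets of finite order. We then choose a pivot one coordinate at a time.

**The lower bound.** For data in $H_j$, an estimate with ratio below $n$ has a nonzero $j$th coordinate. Dividing by it gives a point satisfying (2) for some finite $\mu$. We place records along a random path in the adversary's tree. Accuracy makes this point follow the path down to the shallowest record, while independence stops it near the deepest.

## 4 Proof of the Main Theorems

### 4.1 Selection and scalar sums

We use a restricted exponential mechanism, as in [BGS+21]. Given nonnegative integer qualities $q_D(z)$, **Select** draws a point with $q_D(z)>0$ with probability proportional to $e^{\varepsilon q_D(z)/4}$.

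**Lemma 4.1 (Selection among few candidates).** *Suppose $|q_D-q_{D'}|\le2$ everywhere. Suppose each function is positive at no more than $N$ points and has maximum at least $(4/\varepsilon)\log(7N/\delta)$. Then Select satisfies the $(\varepsilon,\delta)$ inequality for $D,D'$.*

*Proof.* A point that is positive for only one database has quality at most $2$. Such points carry probability at most $e^{\varepsilon/2}\delta/7\le\delta/4$. Conditioned on the common support, the two laws agree within a factor $e^\varepsilon$. Apply (P2). ∎

The next routine combines dyadic bucket sums [DLF+24] with thresholded histograms [KKMN09]. Put $R=(2/\varepsilon)\log(2/\delta)$.

> **ScalarSum: Range-free scalar summation.**
> **Input:** Reals $x_i$ and parameters $\varepsilon,\delta$.
> **Output:** An estimate $\widehat S$ and a scale $\sigma$.
> 1. For each sign and each $a\in\mathbb Z$, let $w_{\pm,a}$ be the sum of $|x_i|/2^a$ over the inputs with $\pm x_i\in(2^{a-1},2^a]$.
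> 2. Put $\widehat w_{\pm,a}=\max\{0,w_{\pm,a}+\xi_{\pm,a}-R\}$, using independent noises from (P4) with parameters $(\varepsilon/2,\delta/2)$.
> 3. Return $\widehat S=\sum_a2^a(\widehat w_{+,a}-\widehat w_{-,a})$. Let $\sigma$ be the largest $2^a$ with some $\widehat w_{\pm,a}>0$, or $0$ if there is none.

**Lemma 4.2 (Scalar guarantee).** *ScalarSum is $(\varepsilon,\delta)$-private. Let $m=\max_i|x_i|$ and $0<\eta\le1/2$. On every execution, $|\widehat S-\sum_ix_i|\le8Rm$ and $\sigma\le2m$. Moreover, at most $24R\log_2(1/\eta)$ inputs satisfy $|x_i|>\max\{\sigma,\eta m\}$.*

*Proof.* A replacement changes at most two bucket sums, each by at most $1$. This proves privacy. Since $|\xi|\le R$, each bucket has $w-2R\le\widehat w\le w$. Empty buckets therefore return zero. Occupied buckets have $2^a<2m$, so each sign contributes error at most $8Rm$, and the two errors have opposite signs.

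A bucket with $2^a>\sigma$ has $w\le2R$, so it holds at most $4R$ inputs. For each sign, at most $\log_2(1/\eta)+2$ buckets have $\eta m<2^a<2m$. ∎

### 4.2 Sums with limited cancellation

We next serve every functional, at the price of a small additional error term. Step 4 below follows the use of Helly's theorem on down-neighborhoods in [AAS26].

Here ScalarSum has parameters $(\varepsilon/(3d),\delta/(3d))$ and corresponding radius $R$. For a large universal $C$, put

$$t=\lceil24R\log_2(1/\eta)\rceil,\qquad h=\lceil Cd\varepsilon^{-1}(\Lambda+\log(1/\eta))\rceil,\qquad r_0=(d+1)h+1.$$

> **CancelSum: Summation with limited cancellation.**
> **Input:** A multiset $D\subset\mathbb R^d$ and parameters $\varepsilon,\delta$ and $0<\eta\le1/2$.
> **Output:** An estimate of $S(D)$.
> 1. If $|D|\le dt$, return $0$. Run ScalarSum on each coordinate, keeping only the scales $\sigma_j$. Put $Q=\prod_j[-\sigma_j,\sigma_j]$.
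> 2. For $j=1,\dots,d$, delete the $t$ remaining records with the largest $|e_j(x)|$.
> 3. Write each survivor as $y+w$, where $y$ is its coordinatewise clipping to $Q$. Estimate the sum of the vectors $w$ by ScalarSum in each coordinate.
> 4. Let $Y$ be the multiset of the vectors $y$. For $E\subseteq Y$, put $P(E)=\operatorname{conv}(\{0\}\cup\pm E)+\eta Q$. For $1\le s\le h$, put
> $$W_s(Y)=\bigcap_{E\subseteq Y,\ |Y\setminus E|<s}\bigl(S(E)+(r_0-s)P(E)\bigr).$$
> Run Select with parameters $(\varepsilon/3,\delta/3)$ on the grid $\prod_j\eta\sigma_j\mathbb Z$. The quality of $z$ is the largest $s$ with $z\in W_s(Y)$, or $0$ if there is none.
> 5. Return the sum of the outputs of steps 3 and 4.

**Lemma 4.3 (Limited cancellation).** *CancelSum is $(\varepsilon,\delta)$-private. On every execution and for every $u\in\mathbb R^d$,*

$$|u(\widehat S-S(D))|\le O\bigl(d^2\varepsilon^{-1}\Lambda\log(1/\eta)\bigr)\bigl(m_u(D)+\Delta_u\bigr),\qquad\Delta_u=\eta\sum_j|u(e_j)|\,m_{e_j}(D).$$

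*Proof.* Fix the scales. By (P3), adjacent inputs leave survivors that differ by at most one replacement. For privacy it remains to check Lemma 4.1 in step 4.

Let $Y,Y'$ be adjacent, and let $E'\subseteq Y'$ omit fewer than $s$ records. Removing the replaced record from $E'$, if present, gives $E\subseteq Y$ omitting at most $s$ records. Moreover,

$$S(E)+(r_0-s-1)P(E)\subseteq S(E')+(r_0-s)P(E').$$

Hence $W_{s+1}(Y)\subseteq W_s(Y')$, and the quality has sensitivity one.

If each of $E_0,\dots,E_d$ omits fewer than $h$ records, then $S(\bigcap_iE_i)$ lies in every $S(E_i)+dhP(E_i)$. By Helly's theorem, all the sets $S(E)+dhP(E)$ with $|Y\setminus E|<h$ share a point. Some grid point differs from it by a vector of $\eta Q$ and thus lies in $W_h(Y)$. Also, $W_1(Y)\subseteq S(Y)+2r_0Q$ contains at most $(1+4r_0/\eta)^d$ grid points. Our choice of $h$ therefore satisfies Lemma 4.1, and composition proves privacy.

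The deleted records contribute error at most $dt\,m_u(D)$. By Lemma 4.2, every survivor has $|e_j(w)|\le\eta m_{e_j}(D)$. So step 3 contributes at most $8R\Delta_u$, and $m_u(Y)\le m_u(D)+\Delta_u$. Since $\sigma_j\le2m_{e_j}(D)$, step 4 contributes at most $r_0(m_u(D)+3\Delta_u)$. ∎

### 4.3 Private elimination

> **PivotSum: Summation by elimination.**
> **Input:** A database $D$ and, for each $j<d$, an $(\varepsilon/(2d),\delta/(2d))$-private $(T,\mu)$-pivot selector on $H_j$, where $\mu\ge1$.
> **Output:** An estimate of $S(D)$.
> 1. If $n\le dT$, return $0$. Give each record $x$ the residual $\bar x=x$.
> 2. For $j=1,\dots,d$:
>    - (a) Delete the $T$ remaining records with the largest $|e_j(\bar x)|$. Map each to $\bar x/e_j(\bar x)$, or to $e_j$ if the denominator vanishes.
>    - (b) Apply the selector to these points to obtain $v_j$. For $j=d$, take $v_d=e_d$.
>    - (c) For each remaining record, put $\lambda_j(x)=e_j(\bar x)$ and replace $\bar x$ by $\bar x-\lambda_j(x)v_j$.
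> 3. Run CancelSum on the surviving vectors $(\lambda_1(x),\dots,\lambda_d(x))$, with parameters $(\varepsilon/2,\delta/2)$ and $\eta=(1+\mu)^{-d}$. If it returns $\widehat\lambda$, output $\sum_j\widehat\lambda_jv_j$.

**Lemma 4.4 (Sums from pivots).** *PivotSum is $(\varepsilon,\delta)$-private and always $r$-accurate, with*

$$r=dT+O\bigl(d^3\varepsilon^{-1}\Lambda\log(1+\mu)\bigr).$$

*Proof.* Given the earlier pivots, a residual is a fixed function of its record. By (P3), each subroutine receives inputs that differ by at most one replacement. Composition gives privacy.

Inductively, the first $j-1$ coordinates of all residuals vanish at the start of round $j$. The same holds for $v_j$, by (2) with $u=e_1,\dots,e_{j-1}$. In round $d$ all normalized points equal $e_d$, so (2) holds there too. Thus every survivor equals $\sum_j\lambda_j(x)v_j$.

Fix $u\in\Omega$. Let $M_j$ be the largest $|u(\bar x)|$ at the start of round $j$. Let $b_j$ be the largest $|\lambda_j(x)|$ among records surviving that round. If $b_j>0$, every record deleted in the round has $|e_j(\bar x)|\ge b_j$, so its normalized point $z$ has $|u(z)|\le M_j/b_j$. Hence, also when $b_j=0$,

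$$b_j|u(v_j)|\le\mu M_j,\qquad M_{j+1}\le(1+\mu)M_j.$$

It follows that $\eta\sum_jb_j|u(v_j)|\le m_u(D)$. Apply Lemma 4.3 to the functional $(u(v_1),\dots,u(v_d))$. Its maximum absolute value on the surviving coefficient vectors and its additional term are both at most $m_u(D)$. The deleted records add at most $dT\,m_u(D)$. ∎

### 4.4 Pivots from finite rank

Fix $H=H_j$ and $\kappa>1$, and suppose every body has rank at most $k$. Call a body *admissible* if it is compact and meets $H$.

**Lemma 4.5 (Coloring of bodies).** *There are $N$ and $\mu$, depending only on $d,\kappa,k$, with the following property. Each admissible $K$ can be given one of $N$ colors and a point $p(K)\in H\cap\mu K$, so that $p(K)=p(L)$ whenever $K\subseteq L$ have the same color.*

*Proof.* We first introduce two constructions.

*Cores.* For admissible $K$, define

$$\operatorname{core}(K)=\kappa\bigcap\{K':K'\subseteq K\text{ is a body with }\operatorname{rk}K'=\operatorname{rk}K\}.$$

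If the core missed $H$, the definition of rank would give $\operatorname{rk}K\ge\operatorname{rk}K+1$. So the core is admissible. If $K\subseteq L$ have equal rank, then $\operatorname{core}(L)\subseteq\operatorname{core}(K)$.

*A net.* Say that two bodies are *within factor $\rho$* if each lies in the $\rho$-dilate of the other. By Zorn's lemma, fix a maximal family $\mathcal N$ of admissible bodies, no two of which are within factor $2$. Assign to every admissible body a representative in $\mathcal N$ within factor $2$. Fix a point of $H$ in each member of $\mathcal N$.

The number of members of $\mathcal N$ within factor $\rho$ of a given one is bounded in terms of $d$ and $\rho$. Indeed, they have a common linear span. By John's theorem they lie between balls of radii $1/\rho$ and $\rho\sqrt d$ in a suitable Euclidean structure on that span. Such convex bodies form a totally bounded class in Hausdorff distance, and distance at most $1/\rho$ puts two of them within factor $2$. Consequently $\mathcal N$ has a coloring, with a number of colors depending only on $d,\rho$, in which distinct members within factor $\rho$ have different colors.

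*The induction.* Put $w_{-1}=0$ and $w_h=(h+1)(w_{h-1}+1)$. Let $\mathcal B_h$ consist of the admissible $K$ with $\operatorname{rk}(\kappa^{w_h}K)\le h$. We prove the assertion on $\mathcal B_h$ with $\mu=2\kappa^{w_h}$. The class $\mathcal B_{-1}$ is empty, and $\mathcal B_k$ contains all admissible bodies.

Let $K\in\mathcal B_h$ and $W=w_{h-1}+1$. The ranks of $\kappa^{aW}K$ for $a=0,\dots,h+1$ are nondecreasing and lie in $\{0,\dots,h\}$. Let $a\le h$ be the least index for which $\kappa^{aW}K$ and $\kappa^{(a+1)W}K$ have the same rank $g$. Put $K^\circ=\operatorname{core}(\kappa^{(a+1)W}K)$. The body $\kappa^{aW}K$ takes part in this intersection, so

$$\kappa^{W-1}K^\circ\subseteq\kappa^{(a+1)W}K\subseteq\kappa^{w_h}K.\tag{3}$$

In particular, $\operatorname{rk}(\kappa^{W-1}K^\circ)\le g$. The color of $K$ records $a$, $g$, which of the following cases occurs, and one further item.

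1. If $\operatorname{rk}(\kappa^{W-1}K^\circ)<g$, then $K^\circ\in\mathcal B_{h-1}$. Record the inductive color of $K^\circ$, and let $p(K)$ be its inductive point.
2. If $\operatorname{rk}(\kappa^{W-1}K^\circ)=g$, take the representative of $K^\circ$ in $\mathcal N$. Record its net color for $\rho=4\kappa^W$, and let $p(K)$ be its fixed point of $H$.

In both cases (3) gives $p(K)\in2\kappa^{w_h}K$.

Now let $K\subseteq L$ have the same color. Then $L^\circ\subseteq K^\circ$. In case 1, the induction hypothesis gives $p(K)=p(L)$.

In case 2, the body $\kappa^{W-1}L^\circ$ has rank $g$, and by (3) it lies in $\kappa^{(a+1)W}K$. It therefore takes part in the intersection defining $K^\circ$. Hence

$$L^\circ\subseteq K^\circ\subseteq\kappa^WL^\circ.$$

The two representatives are within factor $4\kappa^W$ and have the same net color, so they coincide. ∎

**Lemma 4.6 (Finite-rank selector).** *With $N,\mu$ as above, $H$ has an $(\varepsilon,\delta)$-private $(dw,\mu)$-pivot selector, where $w=N\lceil(4/\varepsilon)\log(7N/\delta)\rceil$.*

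*Proof.* By Lemma 2.1, the bodies $K_1(Z)\supseteq\dots\supseteq K_w(Z)$ are admissible. A *witness* for $v$ consists of integers $1\le s\le s'\le w$ and admissible bodies $L,L'$ of one color such that

$$L\supseteq K_s(Z),\qquad L'\subseteq K_{s'}(Z),\qquad p(L)=p(L')=v.$$

Let $q_Z(v)$ be the largest $s'-s+1$ among its witnesses, or $0$ if there is none. We run Select with this quality and check its three hypotheses.

If $s'-s\ge2$, then by Lemma 2.1 the same bodies form a witness for any adjacent input, with indices $s+1$ and $s'-1$. So the sensitivity is at most $2$.

Next take two witnesses of one color, with first indices $s_1\le s_2$. Then $L_2'\subseteq K_{s_2'}(Z)\subseteq K_{s_1}(Z)\subseteq L_1$, so they witness the same point. Thus at most $N$ points have positive quality.

Finally, some color occurs at least $w/N$ times in the chain. Its first and last occurrences give quality at least $w/N$. Lemma 4.1 now proves privacy.

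Every possible output lies in $\mu L'\subseteq\mu K_1(Z)$ for some witness, which gives (2). ∎

### 4.5 Near-interior points in lacunary sets

For $J=[a,b]$, write $J^+=[2a-b,2b-a]$. This operation preserves inclusion. Each point of $J^+$ is an affine combination of $a$ and $b$ whose coefficients have absolute sum at most $3$.

Let $\operatorname{lac}(\Gamma)\le k$. Starting from the single cell $\Gamma$ at level $0$, split each cell into its center, if present, and its intersections with the shells around that center. The center of a singleton is its point. Every cell is the intersection of $\Gamma$ with an interval, and all cells at levels $k$ and $k+1$ are singletons.

Choosing a level of a tree and then a node follows [BNSV15, KLM+20, Yan25].

> **NearInterior: Selection on a lacunary set.**
> **Input:** Points $\gamma_1\le\dots\le\gamma_{5t}$ of $\Gamma$, and parameters $\varepsilon,\delta$.
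> **Output:** A point of $[\gamma_1,\gamma_{5t}]^+$.
> 1. Split the inputs into consecutive groups $G_1,\dots,G_5$ of size $t$. Match $G_2$ with $G_4$ uniformly at random.
> 2. For each pair, record the deepest level in $\{0,\dots,k\}$ at which its points share a cell. Find an interior point $j$ of these levels by (P5), with parameters $(\varepsilon/4,\delta/8)$.
> 3. Each input nominates the center of its level-$j$ cell and the infimum and supremum of its level-$(j+1)$ cell.
> 4. The depth of $z$ is the largest $s\le t$ with $z\in[\gamma_s,\gamma_{5t+1-s}]^+$, or $0$ if there is none. Run Select with parameters $(\varepsilon/2,\delta/2)$. The quality of $z$ is the minimum of its depth and the number of inputs nominating it.

**Lemma 4.7 (Near-interior selection).** *Let $\ell=\log^*k$. For some $t=O(\varepsilon^{-1}\ell(\Lambda+\log\ell)^2)$, NearInterior is $(\varepsilon,\delta)$-private and always returns a point of $[\gamma_1,\gamma_{5t}]^+$.*

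*Proof.* By (P3), the matchings on adjacent inputs can be coupled to differ in at most two pairs. So $j$ is $(\varepsilon/2,\delta/2)$-private. For fixed $j$, the quality has sensitivity one. It is positive at no more than $15t$ points, all of which are valid outputs. By Lemma 4.1 and (P1), it suffices to find a point of quality at least $t/2$ for every possible $j$.

Some pair shares a level-$j$ cell $P$. Since $G_3$ lies between the points of that pair, $G_3\subseteq P$. If $j=k$, the single point of $P$ has quality $t$. Assume $j<k$. Since $j$ is interior, some pair does not share a level-$(j+1)$ cell.

Suppose first that $G_3$ meets at most two level-$(j+1)$ cells. One of them, $P'$, contains at least $t/2$ points of $G_3$. A point of the separated pair lies outside $P'$. Hence $\inf P'$ or $\sup P'$ lies between that point and a point of $G_3$. This endpoint has depth $t$ and at least $t/2$ nominations.

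Otherwise $G_3$ meets at least three such cells. Let $o$ be the center of $P$, which all of $G_3$ nominates. If $o$ lies outside the range of $G_3$, then $G_3$ meets three shells on one side of $o$. Its farthest point from $o$ is then more than twice as far as its nearest. In either case $o\in[\min G_3,\max G_3]^+$, so $o$ has quality $t$. ∎

### 4.6 Pivots for floating-point workloads

**Lemma 4.8 (Ratios of sparse sums).** *For arbitrary $\alpha,\beta\in\mathbb R^N$, the set*

$$\Phi(\alpha,\beta)=\{\alpha(y)/\beta(y):y\in(2^{\mathbb Z})^N,\ \beta(y)\ne0\}$$

*has lacunary order at most $(CN)^{4N}$.*

*Proof.* Let $f(N)$ be the supremum of $1+\operatorname{lac}\Phi(\alpha,\beta)$, so that $f(1)=1$. Let $N\ge2$. A *tie* is a relation $y_i=2^ay_l$ with $i\ne l$ and $a\in\mathbb Z$ fixed. Restricting to a tie gives a set of the same form in $N-1$ variables.

Say that $i$ *dominates* $\beta$ at $y$ if $|\beta_iy_i|>2N|\beta_ly_l|$ for all $l\ne i$. In that case $|\beta(y)|/|\beta_iy_i|\in[1/2,3/2]$. If no index dominates a nonzero $\beta$, then its two largest terms have ratio in $[1,2N]$. All such $y$ are covered by $O(N^3)$ ties.

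Now consider the $y$ at which a fixed $i$ dominates $\beta$. Take the center $o=\alpha_i/\beta_i$ and put $\alpha'=\alpha-o\beta$, so that $\alpha'_i=0$. If the ratio lies in a given shell around $o$, then $|\alpha'(y)/\beta(y)|\in(2^{s-1},2^s]$ for a given $s$.

Those $y$ at which no index dominates $\alpha'$ are again covered by $O(N^3)$ ties. If $l$ dominates $\alpha'$, then $l\ne i$ and

$$|\alpha'_ly_l|/|\beta_iy_i|\in[2^{s-1}/3,\ 3\cdot2^s].$$

This leaves at most five values for $y_l/y_i$. Each shell is therefore covered by $O(N^3)$ ties. Summing over $i$ with Lemma 2.2 gives $f(N)\le O(N^4)f(N-1)$. ∎

**Lemma 4.9 (Rounding to vertices).** *Let $F\subseteq H_j$ be a flat obtained by fixing coordinates at arbitrary real values, and let $i$ be a free coordinate. There is $\Gamma\subseteq\mathbb R$ with $\log^*\operatorname{lac}(\Gamma)=O(\log^*(d|A|))$ such that every $z\in F$ admits $z'\in F$ with*

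$$e_i(z')\in\Gamma,\qquad|u(z')|\le2^d|u(z)|\quad\text{for all }u\in\Omega_A.$$

*Proof.* Let $q=\dim F$. A *vertex* is the unique solution in $F$ of $q$ equations $u(x)=0$ with $u\in\Omega_A$. Let $\Gamma$ be the closure of the set of $i$th coordinates of vertices.

By Cramer's rule, such a coordinate is a ratio of sums having at most $(d+1)!$ terms in total. Each term is a power of two times a real number. These real numbers are determined by $F$ and by the at most $d^2$ elements of $A$ used in the equations. Thus the coordinates lie in a union of $|A|^{d^2}$ sets $\Phi(\alpha,\beta)$ with $N=(d+1)!$. Lemmas 2.2 and 4.8 bound the order of $\Gamma$.

Take a finite subset of $\Omega_A$ containing the standard basis. Choose a line in $F$ through $z$. Move to the nearest point of this line at which some functional of the subset vanishes without being constant on the line. No functional of the subset more than doubles in absolute value. Intersect $F$ with the kernel of the vanishing functional and repeat. After $q$ steps we reach a vertex.

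Finally, exhaust the countable set $\Omega_A$ by such finite subsets. The resulting vertices are bounded, and any limit point is a valid $z'$. ∎

The use of random blocks and successive coordinates below follows [NTY25]. Lemmas 4.7 and 4.9 take the place of the finite domains used there.

**Lemma 4.10 (Floating-point selector).** *Let $\ell=\log^*(d|A|)$ and $\nu=3\cdot2^d$. For the workload $\Omega_A$, each $H_j$ has an $(\varepsilon,\delta)$-private $(T,\nu^d)$-pivot selector with $T=O(d^6\varepsilon^{-1}\ell(\Lambda+\log\ell)^3)$.*

*Proof.* Let $5t$ be the input size of NearInterior for parameters $(\varepsilon/d,\delta/(2d))$ and the order bound of Lemma 4.9. Put $\alpha=1/(2d^2)$ and $\theta_l=1/d-2l\alpha$. Write $K^\theta(Z)=K_{\theta|Z|}(Z)$.

Split $Z$ randomly into $5t$ equal blocks of size $O(d^5\log(2dt/\delta))$. With probability at least $1-\delta/8$, every block $B$ preserves all slab fractions to within $\alpha$. On this event, for $\theta>2\alpha$,

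$$K^\theta(Z)\subseteq K^{\theta-\alpha}(B)\subseteq K^{\theta-2\alpha}(Z).\tag{4}$$

Start with $F_0=H_j$. In round $l=0,\dots,d-2$, let $i$ be the first free coordinate of $F_l$. Each block chooses, by a fixed rule, a point of $F_l\cap\nu^lK^{\theta_l-\alpha}(B)$, or a point of $F_l$ if that set is empty. It rounds the point by Lemma 4.9 and reports the $i$th coordinate. Apply NearInterior to the reports, and fix coordinate $i$ at its output to obtain $F_{l+1}$. Return the single point of $F_{d-1}$.

A replacement affects one block, so this procedure is $(\varepsilon,\delta/2)$-private.

Assume (4). We claim that $F_l$ meets $\nu^lK^{\theta_l}(Z)$ for every $l$. Lemma 2.1 gives this for $l=0$. Given the claim for $l$, every block's set is nonempty, and all rounded points lie in $2^d\nu^lK^{\theta_{l+1}}(Z)$. The output of NearInterior is an affine combination of two reports with absolute coefficient sum at most $3$. The same combination of the two rounded points lies in $F_{l+1}\cap\nu^{l+1}K^{\theta_{l+1}}(Z)$.

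Since $\theta_{d-1}>0$, the final point satisfies (2) whenever (4) holds. If it violates (2), return an input point instead. By (P2), the corrected selector is $(\varepsilon,\delta)$-private. ∎

### 4.7 The matching lower bounds

This subsection assumes (1). We begin with the geometric packing of [IOR26], applied to infinitely many scales.

**Lemma 4.11 (Scalar obstruction).** *Every workload satisfies $r^*(\Omega)\ge\min\{n,\log(1/\delta)/(4\varepsilon)\}$.*

*Proof.* Suppose a ratio $r<n$ is attained, and put $s=\lfloor r\rfloor+1$. On $s$ copies of $te_1$ padded with zeros, where $t>0$, the first output coordinate lies in $[(s-r)t,(s+r)t]$ with probability at least $2/3$. Infinitely many of these intervals are pairwise disjoint. On the zero database, their probabilities therefore have infimum zero. Group privacy gives

$$2/3\le\delta\sum_{i=0}^{s-1}e^{i\varepsilon}\le n\delta e^{r\varepsilon}\le\sqrt\delta\,e^{r\varepsilon}.$$

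The claim follows because $\delta^{-1/4}\ge3/2$. ∎

The next lemma is the argument of [BNSV15], with the constants we need. For $s\ge1$, put $B=12s$, $N_1=B$ and $N_{i+1}=B^{N_i+1}$. Let $\tau(s)=N_s$, so that $\log^*\tau(s)=O(s)$.

**Lemma 4.12 (Interior-point obstruction).** *For every $(1,\zeta)$-private algorithm taking $s$ elements of $\{1,\dots,\tau(s)\}$, there is an input on which it returns an interior point with probability at most $e/12+s\zeta$.*

*Proof.* Put $\chi=e/B+\zeta$. We bound the worst-case success probability for $i$ inputs from a domain of size $N_i$ by $i\chi$. For $i=1$, some $y$ has output probability at most $1/B$ on input $1$. It therefore has probability at most $\chi$ on input $y$.

Take an algorithm for $i+1$ inputs. Identify its domain with the lexicographically ordered words of length $N_i+1$ over $B$ letters. Given $a_1,\dots,a_i\le N_i$, draw a uniform word $y$. Let $y_l$ consist of its first $a_l$ letters, padded with a fixed letter. Run the algorithm on $(y,y_1,\dots,y_i)$, and return the length of the longest common prefix of its output and $y$. This procedure is $(1,\zeta)$-private.

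An interior output gives length at least $\min_la_l$. If the record $y$ were replaced by a fixed word, the output would be independent of letter $1+\max_la_l$ of $y$. By privacy, the length exceeds $\max_la_l$ with probability at most $\chi$. The new procedure thus loses at most $\chi$ in success probability. ∎

**Lemma 4.13 (Obstruction from rank).** *Let $s,g$ be positive integers with $sg\le n$ and $g\le1/\varepsilon$. If $k_\kappa(\Omega)\ge2d(\tau(s)+1)$, then*

$$r^*(\Omega)\ge\frac{\kappa-1}{\kappa+1}\,sg.$$

*Proof.* Put $h=2d(\tau(s)+1)$, and choose $H=H_j$ on which $\operatorname{rk}\mathbb R^d\ge h$.

Suppose $\operatorname{rk}K\ge i+1$. As $K'$ ranges over subbodies of $K$ of rank at least $i$, the sets $\kappa K'\cap H$ have empty intersection. Let $V$ be the span of $e_j$ and the functionals defining these bodies. All the sets are invariant under translation by $V^\perp$, and finitely many have bounded intersection within $V\cap H$. By Helly's theorem, some $d$ of them, with repetitions allowed, already have empty intersection. Make these bodies the children of $K$.

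This builds a $d$-ary tree of depth $h$ rooted at $\mathbb R^d$. Fix a point $x(K)\in K\cap H$ at each node.

Suppose $M$ attains the ratio $r=sg(\kappa-1)/(\kappa+1)$. Given $a_1,\dots,a_s\le\tau(s)$, draw a uniform path $L_0\supseteq\dots\supseteq L_h$. Run $M$ on $g$ copies of each $x(L_{2da_l})$, padded with zeros. Put $v=\widehat S/e_j(\widehat S)$, or $v=e_j$ if the denominator vanishes. Return the largest $a$ with $v\in\kappa L_{2da}$. By (P1), this procedure is $(1,eg\delta)$-private.

If $\widehat S$ is $r$-accurate, then $e_j(\widehat S)\ge sg-r$ and $|u(\widehat S)|\le(sg+r)m_u(D)$. Hence $|u(v)|\le\kappa m_u(D)$ for all $u\in\Omega$. All records lie in $L_{2d\min_la_l}$, so the output is at least $\min_la_l$.

The choices of the path below depth $2d\max_la_l$ are independent of $v$. Each choice excludes $v$ from the dilated body with conditional probability at least $1/d$. So the output exceeds $\max_la_l$ with probability at most $(1-1/d)^{2d}\le e^{-2}$.

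The procedure therefore succeeds with probability at least $2/3-e^{-2}>1/2$ on every input. Lemma 4.12 permits at most $e/12+en\delta\le e/6<1/2$, a contradiction. ∎

**Lemma 4.14 (Rank controls lacunary order).** *For every integer $a\ge1$,*

$$\operatorname{lac}(\Gamma)\le(a+1)\bigl(k_{2^a}(\Omega_\Gamma)+1\bigr).$$

*Proof.* Work on $H_1$ with $\kappa=2^a$. For $G\subseteq\Gamma$, let $K(G)$ be the smallest body containing $\{1\}\times G$. We show by induction on $h=\operatorname{rk}K(G)$ that $\operatorname{lac}(G)\le(a+1)(h+1)$. For $h=-1$, the set $G$ is empty.

For $h\ge0$, some point $(1,o)$ lies in $\kappa K'$ for every subbody $K'\subseteq K(G)$ of rank $h$. Divide each shell around $o$ into $2^a$ equal intervals $J$. If $\gamma\in G\cap J$, then the slab $\{|e_2-\gamma e_1|\le|J|\}$ contains $K(G\cap J)$, whereas $|o-\gamma|>\kappa|J|$. Hence $K(G\cap J)$ has rank below $h$, and $\operatorname{lac}(G\cap J)\le(a+1)h$.

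Using the midpoint of an interval as a center separates its halves at the cost of one order. Each shell's part of $G$ thus has order at most $(a+1)h+a$. The center $o$ adds one more. ∎

### 4.8 Conclusion

Let $\ell$ denote the $\log^*$ factor in the upper bound being proved, with $\ell=1$ for Theorem 1.1. If any of $d$, $\ell$ and $1/\varepsilon$ is at least $n$, the zero output meets that bound. Otherwise (1) gives $\Lambda+\log\ell=O(\log(1/\delta))$.

*Proof of Theorem 1.1.* If some $k_\kappa(\Omega)$ is finite, Lemmas 4.4 and 4.6 give the upper bound, and Lemma 4.11 gives the lower bound. Otherwise, apply Lemma 4.13 with $g=1$ and $s=n$, and let $\kappa\to\infty$. ∎

*Proof of Theorem 1.2.* Suppose $\operatorname{lac}(\Gamma)=\infty$. Since $k_\kappa$ is nonincreasing in $\kappa$, Lemma 4.14 makes every $k_\kappa$ infinite. Theorem 1.1 gives $r^*=n$.

Now let the order be finite. Given points $(1,y_i)$, replace each $y_i$ by a nearest point $y_i'$ of $\overline\Gamma$. Then $|y_i'-\gamma|\le2|y_i-\gamma|$ for every $\gamma\in\Gamma$. NearInterior on $\overline\Gamma$ returns $y$ with $|y-\gamma|\le6\max_i|y_i-\gamma|$. This is a pivot selector on $H_1$ with $\mu=6$. Lemmas 2.2, 4.4 and 4.7 give the upper bound.

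For the lower bound, Lemma 4.14 gives $k_2\ge\operatorname{lac}(\Gamma)/2-1$. For a small universal $c'$, this is at least $4(\tau(s)+1)$ whenever $1\le s\le c'\ell$. If $c'\ell\ge1$, apply Lemma 4.13 with

$$g=\min\{n,\lfloor1/\varepsilon\rfloor\},\qquad s=\min\{\lfloor n/g\rfloor,\lfloor c'\ell\rfloor\}.$$

It gives $r^*\ge sg/3$, which is at least a constant times $\min\{n,\ell/\varepsilon\}$. Lemma 4.11 supplies the remaining term and covers the case $c'\ell<1$. ∎

*Proof of Theorem 1.3.* Insert the selectors of Lemma 4.10, with parameters $(\varepsilon/(2d),\delta/(2d))$, into Lemma 4.4. This gives the upper bound. For the lower bound, restrict the data and the output to the first two coordinates. The workload then contains $\Omega_\Gamma$ for $\Gamma=\{0,\dots,N\}$, so Lemma 2.2 and Theorem 1.2 apply. ∎
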